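\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\gskit}{\gamma_{\mathrm{SKIT}}}

\title{Log-Optimal Sequential Independence Testing under Distribution Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

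\begin{document}
\maketitle

\begin{abstract}
The sequential kernelized independence test (SKIT) of Podkopaev et al.\ controls the type I error even if the marginal distributions drift, one at a time, and its wealth grows exponentially under i.i.d.\ alternatives. We determine the largest growth rate that is compatible with this validity guarantee. We construct one test that attains it, together with the optimal first-order expected stopping time, for every alternative on standard Borel spaces. The optimal rate is always more than twice the rate guaranteed for SKIT. It is also strictly larger than the rate of any strategy that bets on disjoint pairs of observations, whatever its payoffs and betting fractions. Under weak dependence, it is asymptotically two thirds of the mutual information, whereas pairs yield one half. In general it has the order of the squared Hellinger distance to the product of the marginals, and its largest possible value is exactly $\log 4$ per observation.
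\end{abstract}

\tableofcontents

\section{Introduction}

In testing by betting, the evidence against a null hypothesis is the wealth of a player whose bets are fair under the null. The exponential growth rate of this wealth governs how soon the null is rejected. Podkopaev, Bl\"obaum, Kasiviswanathan and Ramdas~\cite{skit} used this approach for nonparametric independence testing. The main theorem about their test, SKIT, makes two promises: the type I error is controlled even under distribution drift, and the wealth grows at a positive rate under each i.i.d.\ alternative.

Later work has improved the rate in two ways. One is to keep betting on disjoint pairs of observations, as SKIT does, with better bets. The other is to give up some of the protection against drift. We ask for the best rate among all tests that keep this protection.

\paragraph{Problem Setup.} We observe independent points $Z_t=(X_t,Y_t)$ in $\calZ=\calX\times\calY$, where $\calX$ and $\calY$ are standard Borel.\footnote{On other spaces, our test can be applied to the kernel features of $X$ and $Y$ used by SKIT, which lie in separable Hilbert spaces.} A finite or infinite sequence $\omega=(\mu_t,\nu_t)_t$ of laws on $\calX$ and $\calY$ is an \emph{admissible path} if
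\begin{equation}\label{eq:drift}
\mu_t=\mu_{t+1}\quad\text{or}\quad\nu_t=\nu_{t+1}\qquad\text{for each }t.
\end{equation}
Write $R_\omega=\bigotimes_t(\mu_t\times\nu_t)$. The hypotheses are those of~\cite[Theorem 2]{skit}:
\begin{align*}
H_0:&\quad (Z_t)_{t\ge1}\sim R_\omega\text{ for some admissible path }\omega,\\
H_1:&\quad (Z_t)_{t\ge1}\text{ are i.i.d.\ from a law }P\neq Q:=P_X\times P_Y.
\end{align*}
Constant paths give the usual i.i.d.\ null. A level-$\alpha$ test is a stopping time $\tau$ with $\Prob(\tau<\infty)\le\alpha$ under every law in $H_0$. We write $I(P)=\KL(P\|Q)$ for the mutual information and $\Hel(P)=\int(\sqrt{dP}-\sqrt{dQ})^2$. All growth rates are per observation.

For a bounded function $g$ on $\calZ$, let
\[
\Delta_tg=g(X_t,Y_t)+g(X_{t+1},Y_{t+1})-g(X_t,Y_{t+1})-g(X_{t+1},Y_t).
\]
Under $H_0$, at least one of the swaps $X_t\leftrightarrow X_{t+1}$ and $Y_t\leftrightarrow Y_{t+1}$ preserves the law of the data, so $\Delta_tg$ has mean zero. SKIT bets on estimates of the payoff $f^\star=\frac12\Delta_1g^\star$, where $g^\star$ is the witness function of the Hilbert--Schmidt independence criterion (HSIC). Under $H_1$, put $m=\E f^\star=\sqrt{\mathrm{HSIC}}$ and $v=\E(f^\star)^2$. Theorem 2 of~\cite{skit} states that SKIT has level $\alpha$ and that its growth rate is almost surely at least
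\[
\gskit=\frac m8\Big(\frac mv\wedge1\Big).
\]
(The constant there is $1/4$, because one round uses two observations.)

\paragraph{Our Contributions.} We construct a test that is valid under $H_0$ and whose wealth grows at a rate $\Gamma(P)$ that no valid procedure can exceed, simultaneously for all $P$ (Theorem~\ref{thm:main}). Its expected stopping time is asymptotic to $\log(1/\alpha)/\Gamma(P)$, which is also optimal. We then evaluate $\Gamma$ (Theorems~\ref{thm:strict}--\ref{thm:weak}). Let $\Gamma_2(P)$ be the best rate achievable by betting on disjoint pairs. For every alternative and every choice of kernels,
\[
2\gskit\le\Gamma_2(P)<\Gamma(P)<I(P),\qquad \tfrac18\Hel(P)\le\Gamma(P)\le4\Hel(P).
\]
At both ends of the range of dependence we obtain the exact constants:
\begin{center}
\begin{tabular}{lcc}
\toprule
& weak dependence & $P$ singular to $Q$\\
\midrule
guarantee for SKIT, $\gskit$ & at most $(1/4+o(1))\,I$ & at most $1/8$\\
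best bets on disjoint pairs, $\Gamma_2$ & $(1/2+o(1))\,I$ & $\log2$\\
our test, $\Gamma$ (optimal) & $(2/3+o(1))\,I$ & $\log4$\\
\bottomrule
\end{tabular}
\end{center}
These results show the limits of both existing ways of improving SKIT.

\paragraph{(i) Betting on Pairs Is Never Optimal.} Even a player who knows $P$ loses a positive fraction of the exponent by betting on disjoint pairs. No choice of kernel, classifier or betting fraction closes this gap.

\paragraph{(ii) Mutual Information Is Out of Reach under Drift.} A wealth process that grows at rate $I(P)$ for even one alternative is invalid for some law in $H_0$. Under weak dependence, protection against drift costs one third of the exponent.

\paragraph{Related Work.} Shekhar and Ramdas~\cite{sr} developed the betting framework on which SKIT builds, along with bounds on stopping times. Podkopaev and Ramdas~\cite{pr} replaced the kernel witness by a learned classifier, still betting on pairs. Waudby-Smith et al.~\cite{wsj} and Xu et al.~\cite{floe} obtain asymptotically optimal betting fractions for a given payoff. The rank test of Henzi and Law~\cite{hl} has a rate that approaches the mutual information as its grid is refined, and its validity requires at least one of the two streams to be i.i.d. Ramdas~\cite{twosample} constructs universally log-optimal two-sample tests on Borel spaces. That paper announces a companion on independence testing, which we have not consulted. Points (i) and (ii) cover any method that bets on pairs or attains $I(P)$.

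The form of Theorem~\ref{thm:main} comes from the theory for i.i.d.\ nulls. Log-optimal bets are dual to reverse information projections~\cite{safe,lrr}. Ram and Ramdas~\cite{rr} express the optimal rate as a limit over block lengths, Ramdas~\cite{complete} studies its simultaneous attainment by countable mixtures and the resulting stopping times, and Degenne and Serr\'e~\cite{ds} approach it through finite partitions. We adapt these ideas to the non-i.i.d.\ null $H_0$. What is specific to this paper is the gluing of admissible paths, which gives a uniform error bound at each block length, and the evaluation of the rate.

Three other ideas are borrowed. Bets whose fairness follows from the AM--GM inequality appear in two-sample testing~\cite{tlg,twosample}. Interleaved products of bets are averaged in~\cite{hz}. Successive differences are a classical remedy for drift, and $2/3$ is the efficiency of the corresponding variance estimator~\cite{vn}. Theorem~\ref{thm:weak} shows that in our problem no valid test, of any form, exceeds this constant.

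\section{Log-Optimal Sequential Independence Test}\label{sec:test}

A \emph{fair bet on $b$ points} is a Borel function $E:\calZ^b\to[0,\infty]$ such that $\int E\,dR_\omega\le1$ for all admissible paths $\omega$ of length $b$. Let $\calE_b$ be the set of these bets. Each of them is bounded by $4^{b-1}$ (Lemma~\ref{lem:avg}). Define
\[
a_b(P)=\sup_{E\in\calE_b}\E_{P^b}\log E,\qquad \Gamma_b(P)=\frac{a_b(P)}b,\qquad \Gamma(P)=\sup_{b\ge1}\Gamma_b(P).
\]
We omit $P$ when it is clear from the context.

\paragraph{The Test.} Identify $\calX$ and $\calY$ with Borel subsets of $\{0,1\}^{\mathbb N}$, and let $[z]_k$ keep the first $k$ digits of each coordinate of $z$. Let $\calD_b$ consist of the functions $z\mapsto e([z]_k)$, where $k\ge1$ and $e$ is a table of positive rationals that is a fair bet on $b$ points for the finite alphabets $\{0,1\}^k$. Truncation preserves~\eqref{eq:drift}, so $\calD_b$ is a countable subset of $\calE_b$.

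List the members of $\bigcup_b\calD_b$ as $E_1,E_2,\dots$. Let $b_j$ be the block length of $E_j$, let $\epsilon_j\in(0,1]$ be the smallest entry of its table, and let $w_j=1/(j(j+1))$. The wealth and the test are
\begin{equation}\label{eq:wealth}
\calK_n=\sum_{j\ge1}w_j\epsilon_j\prod_{i=1}^{\lfloor n/b_j\rfloor}E_j\big(Z_{(i-1)b_j+1},\dots,Z_{ib_j}\big),\qquad \tau_\alpha=\inf\{n\ge1:\calK_n\ge1/\alpha\}.
\end{equation}
The series converges because its $j$th term is at most $w_j4^n$. The factor $\epsilon_j$ makes it safe to stop in the middle of a block. The results of this section are proved in Appendix~\ref{app:test}.

\begin{theorem}\label{thm:main}
The test~\eqref{eq:wealth} has the following properties.
\begin{enumerate}
\item Under $H_0$, $\E\calK_\sigma\le1$ for every finite stopping time $\sigma$, and $\Prob(\tau_\alpha<\infty)\le\alpha$.
\item Under $H_1$, we have $0<\Gamma(P)<\infty$ and
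\[
\lim_{n\to\infty}\frac{\log\calK_n}n=\Gamma(P)\quad\text{a.s.},\qquad \lim_{\alpha\downarrow0}\frac{\E\tau_\alpha}{\log(1/\alpha)}=\frac1{\Gamma(P)}.
\]
\item Let $(\calK'_n)$ be any nonnegative adapted process with $\E\calK'_n\le1$ for all $n$ and all laws in $H_0$. Let $(\tau'_\alpha)$ be any family of level-$\alpha$ tests. Under $H_1$,
\[
\limsup_{n\to\infty}\frac{\log\calK'_n}n\le\Gamma(P)\quad\text{a.s.},\qquad \liminf_{\alpha\downarrow0}\frac{\E\tau'_\alpha}{\log(1/\alpha)}\ge\frac1{\Gamma(P)}.
\]
\item For every alternative $P$ and every $b\ge1$,
\begin{equation}\label{eq:sandwich}
\Gamma_b(P)\le\Gamma(P)\le\Gamma_b(P)+\frac{1+\log(b+1)}b.
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{Betting on Pairs.} A strategy \emph{bets on disjoint pairs} if in round $t$ it multiplies its wealth by $E(Z_{2t-1},Z_{2t})$, for some $E\in\calE_2$ chosen measurably from the past. SKIT is such a strategy, with any witness function and any betting fractions. These strategies remain fair under the larger null $H_0^{\mathrm{pair}}$ in which~\eqref{eq:drift} is imposed only for odd $t$. The next result bounds all of them and also gives the optimal test for that null.

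\begin{proposition}\label{prop:pairs}
Suppose that a nonnegative adapted process has expectation at most one at each time under $H_0^{\mathrm{pair}}$. Then its growth rate under $H_1$ is almost surely at most $\Gamma_2(P)$. Keeping only the terms with $b_j=2$ in~\eqref{eq:wealth} gives a test that is valid under $H_0^{\mathrm{pair}}$ and attains $\Gamma_2(P)$ for every alternative.
\end{proposition}

\section{The Optimal Growth Rate}\label{sec:rate}

We first compare $\Gamma$ with the existing benchmarks. The results of this section are proved in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:strict}
For every alternative $P$ and all kernels allowed in~\cite[Theorem 2]{skit},
\[
2\gskit\le\frac{m^2}{4v}\le\Gamma_2(P)<\Gamma(P)<I(P).
\]
\end{theorem}

The gain over pairs has a simple source. A stream can be cut into pairs in two ways. The two resulting log-wealths have the same mean, but they typically differ by order $\sqrt n$. Splitting the capital between them follows the larger one at a bounded cost, and rebalancing periodically turns this into a linear gain. A separate four-point bet handles the case in which the difference does not grow.

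\paragraph{Strong Dependence.} Mutual information can be infinite. In contrast, $\Gamma$ behaves like a bounded divergence.

\begin{theorem}\label{thm:strong}
The following claims hold for every alternative $P$.
\begin{enumerate}
\item $\frac18\Hel(P)\le\Gamma(P)\le4\Hel(P)$.
\item $\Gamma(P)\le\log4$, with equality if and only if $P$ and $Q$ are mutually singular. In that case $a_b(P)=(b-1)\log4$ for all $b$, and in particular $\Gamma_2(P)=\log2$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $X=Y$ be uniform on $[0,1]$. The wealth of our test is $4^{n+o(n)}$. A strategy that bets on pairs with payoffs in $[-1,1]$, as in~\cite{skit,pr}, has wealth at most $2^{n/2}$. Our exponent is thus at least four times as large.
\end{example}

\begin{example}
Consider the density $(1+\sin(wx)\sin(wy))/(4\pi^2)$ on $[-\pi,\pi]^2$ studied in~\cite{skit}, with an integer $w\ge1$. For fixed kernels, HSIC tends to zero as $w\to\infty$ by the Riemann--Lebesgue lemma, and so does $\gskit$. Since $(\sqrt{1+u}-1)^2\ge u^2/6$ for $|u|\le1$, we have $\Hel\ge1/24$, and hence $\Gamma\ge1/192$ for all $w$. The ratio $\Gamma/\gskit$ is therefore unbounded.
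\end{example}

\paragraph{Weak Dependence.} Consider alternatives $P_k=(1+h_k)Q_k$, where $Q_k$ is the product of the marginals of $P_k$ and $\chi_k^2=\int h_k^2\,dQ_k$ is finite. We say that the dependence is \emph{weak} as $k\to\infty$ if
\begin{equation}\label{eq:weak}
\int_{\{|h_k|>\eta\}}h_k^2\,dQ_k=o(\chi_k^2)\qquad\text{for every }\eta>0.
\end{equation}
This holds if $\|h_k\|_\infty\to0$. It also holds if $Q_k$ is fixed, $\chi_k\to0$, and $h_k/\chi_k$ converges in $L^2$. No smoothness is required.

\begin{theorem}\label{thm:weak}
Under~\eqref{eq:weak}, $\Gamma(P_k)/I(P_k)\to2/3$ and $\Gamma_2(P_k)/I(P_k)\to1/2$.
\end{theorem}

The missing third can be explained as follows. A randomly drifting null can imitate dependence between $X_t$ and $Y_t$. To do so, it changes the law of $Y$ at time $t$ only, and it tilts the law of $X$ at times $t-1$, $t$ and $t+1$. Only one of these three tilts matches the alternative.

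\begin{example}
Let $Y=\beta X+\varepsilon$ with independent standard Gaussian $X$ and $\varepsilon$. After standardizing $Y$, Mehler's formula gives $h/\beta\to xy$ in $L^2$ as $\beta\downarrow0$, so~\eqref{eq:weak} holds. Since $I=\frac12\log(1+\beta^2)$, we get $\Gamma\sim\beta^2/3$ and $\Gamma_2\sim\beta^2/4$, while $\gskit\le(1+o(1))\beta^2/8$ for all kernels.
\end{example}

\section{Kernel Bets on Chained Minibatches}\label{sec:kernel}

The mixture~\eqref{eq:wealth} is not designed for computation. Under weak dependence, however, a small change to SKIT already gains the factor $4/3$ for its own witness function.

Assume, as in~\cite{skit}, that the two kernels are nonnegative, bounded by one and have separable RKHSs, and that their product is characteristic. The witness $g^\star$ is the difference of the mean embeddings of $P$ and $Q$, scaled to unit norm. Fix $b\ge2$ and let $\hat g_t$ be its plug-in estimate from the first $b(t-1)$ points, set to zero when undefined. In round $t$, bet on all \emph{adjacent} pairs in the next $b$ points:
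\[
F_t=\frac1{2(b-1)}\sum_{i=b(t-1)+1}^{bt-1}\Delta_i\hat g_t,\qquad \calK^{(b)}_t=\int_0^1\prod_{s\le t}(1+\lambda F_s)\,d\lambda.
\]
The integral is Cover's universal portfolio~\cite{cover}. The minibatch payoff of~\cite{skit} uses all pairs in a batch; restricting to adjacent ones keeps the bet fair under drift. The next result is proved in Appendix~\ref{app:kernel}.

\begin{proposition}\label{prop:kernel}
Under $H_0$, $(\calK^{(b)}_t)$ is a nonnegative martingale. Fix an alternative $P_1$ that is absolutely continuous with respect to the product $Q$ of its marginals, and let $P=(1-\epsilon)Q+\epsilon P_1$. Then, as $\epsilon\downarrow0$,
\[
\liminf_{t\to\infty}\frac{\log\calK^{(b)}_t}{bt}\ge\Big(\frac{(b-1)^2}{b(3b-4)}-o(1)\Big)\frac{m^2}v\qquad\text{a.s.}
\]
\end{proposition}

The constant equals $1/4$ for $b=2$ and tends to $1/3$ as $b$ grows. The corresponding constant in $\gskit$ is $1/8$.

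\section{Conclusion}

We have found the optimal growth rate and first-order stopping time for independence tests that tolerate drift in one marginal at a time. The optimum always lies strictly between the best rate for pairs and the mutual information. Between the weak and singular regimes we have no closed form for $\Gamma$, although~\eqref{eq:sandwich} approximates it uniformly. We also leave open whether a practical algorithm attains it for every alternative. Our guarantees concern independent observations and do not cover the serially dependent null of~\cite[Theorem 3]{skit}.

\appendix
\section{Proofs}

\subsection{Auxiliary Results}

We use the following published facts.
\begin{itemize}
\item[(F1)] A nonnegative supermartingale with initial value at most one reaches $1/\alpha$ with probability at most $\alpha$~\cite{ville}.
\item[(F2)] For any family of null laws and any alternative, there is a fair bet $E^\star$ such that, under the alternative, $E^\star>0$ a.s.\ and $\E[E/E^\star]\le1$ for every fair bet $E$~\cite{lrr}.
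\item[(F3)] Relative entropy is the limit of its values on increasing finite partitions that generate the $\sigma$-field~\cite{gray}.
\item[(F4)] If $(V_i)$ is strictly stationary, $1$-dependent, centered and square integrable, then $k^{-1/2}\sum_{i\le k}V_i$ converges in law to $N(0,\E V_1^2+2\E V_1V_2)$, provided this variance is positive~\cite[Theorem 6.4.2]{bd}.
\end{itemize}

Following~\cite{lrr}, let $\calN_n$ be the set of measures $R$ on $\calZ^n$ with $\int E\,dR\le1$ for all $E\in\calE_n$. It contains every mixture of the laws $R_\omega$. If $R\in\calN_n$ and $L=dP^n/dR$ exists, then $\E_{P^n}[E/L]\le1$ for all $E\in\calE_n$. Jensen's inequality gives
\begin{equation}\label{eq:dual}
a_n\le\KL(P^n\|R):=\E_{P^n}\log L.
\end{equation}

\subsection{Proofs for Section~\ref{sec:test}}\label{app:test}

\subsubsection{Supporting Lemmas}

The first two lemmas bound the cost of turning a sequence of laws into an admissible path.

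\begin{lemma}[Averaging]\label{lem:avg}
Let $\xi_t$ and $\zeta_t$, $t\le n$, be arbitrary laws on $\calX$ and $\calY$, and let
\[
D=\#\{t<n\text{ odd}:\xi_t\ne\xi_{t+1}\}+\#\{t<n\text{ even}:\zeta_t\ne\zeta_{t+1}\}.
\]
Then $4^{-D}\bigotimes_t(\xi_t\times\zeta_t)\in\calN_n$. In particular, every $E\in\calE_n$ is bounded by $4^{n-1}$.
\end{lemma}

\begin{proof}
For odd $t<n$, replace both $\xi_t$ and $\xi_{t+1}$ by their average. For even $t<n$, do the same with $\zeta_t$ and $\zeta_{t+1}$. The resulting path $\omega$ is admissible. An average of two laws dominates half of each, and nothing changes if they are equal. Hence $R_\omega\ge4^{-D}\bigotimes_t(\xi_t\times\zeta_t)$. Taking point masses gives the last claim.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $c_b=e(b+1)$. If $R\in\calN_n$ and $R'\in\calN_b$, then $c_b^{-1}R\otimes R'\in\calN_{n+b}$.
\end{lemma}

\begin{proof}
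Take admissible paths $\omega=(\mu_t,\nu_t)_{t\le n}$ and $\omega'=(\mu'_t,\nu'_t)_{t\le b}$. By the symmetry between $X$ and $Y$, we may assume that $n=1$ or $\nu_{n-1}=\nu_n$. Put $\bar\mu_t=(b\mu'_t+\mu_n)/(b+1)$. The path
\[
(\mu_1,\nu_1),\dots,(\mu_{n-1},\nu_{n-1}),\ (\bar\mu_1,\nu_n),\ (\bar\mu_1,\nu'_1),\dots,(\bar\mu_b,\nu'_b)
\]
is admissible. Its law dominates $\frac1{b+1}(\frac b{b+1})^bR_\omega\otimes R_{\omega'}\ge c_b^{-1}R_\omega\otimes R_{\omega'}$.

Now let $E\in\calE_{n+b}$. We have shown that $z\mapsto c_b^{-1}\int E(z,\cdot)\,dR_{\omega'}$ lies in $\calE_n$ for each $\omega'$, so its integral under $R$ is at most one. By Tonelli's theorem, $z'\mapsto c_b^{-1}\int E(\cdot,z')\,dR$ then lies in $\calE_b$. Integrating it under $R'$ proves the claim.
\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
For every $P$ and $b$, we have $a_b=\sup_{E\in\calD_b}\E_{P^b}\log E$. Moreover, $a_b=\KL(P^b\|R)$ for some mixture $R$ of the laws $R_\omega$.
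\end{lemma}

\begin{proof}
We first allow laws on all of $\{0,1\}^{\mathbb N}$. The admissible paths of length $b$ then form a weakly compact metrizable set, on which $\omega\mapsto R_\omega$ is continuous. The set $\mathcal M$ of mixtures of these laws is therefore convex and weakly compact.

Write $[R]_k$ for the image of $R$ under truncation. The function $R\mapsto\KL([P^b]_k\|[R]_k)$ is lower semicontinuous, and it is finite when all digits are fair coin flips under $R$. Let $R_k$ minimize it over $\mathcal M$, with value $s_k$. Put $e_k=[P^b]_k/[R_k]_k$ on the support of $[P^b]_k$ and $e_k=0$ elsewhere. The derivative of the objective at $R_k$ towards $R_\omega$ is $1-\int e_k\,d[R_\omega]_k$, and it is nonnegative. Every admissible path on the finite alphabets is a truncation of some $\omega$, so $e_k$ is a fair bet.

For $\eta\in(0,1)$, any rational table strictly between $(1-\eta)e_k$ and $(1-\eta)e_k+\eta$ is positive and fair. Its expected logarithm is at least $s_k+\log(1-\eta)$. Thus
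\[
s:=\sup_ks_k\le\sup_{E\in\calD_b}\E_{P^b}\log E\le a_b.
\]

Let $R_\infty\in\mathcal M$ be a subsequential limit of $(R_k)$. For $j\le k$, data processing gives $\KL([P^b]_j\|[R_k]_j)\le s$. Let $k\to\infty$ along the subsequence, and then let $j\to\infty$ using (F3). This gives $\KL(P^b\|R_\infty)\le s$.

Finally, in each coordinate, send all points outside $\calX$ (respectively $\calY$) to one fixed point of $\calX$ (respectively $\calY$). This map fixes $P^b$ and preserves admissibility. The image $R$ of $R_\infty$ is therefore a mixture of null laws on $\calZ^b$. By~\eqref{eq:dual} and data processing, $a_b\le\KL(P^b\|R)\le s$.
\end{proof}

\begin{lemma}\label{lem:swap}
Every alternative satisfies $a_2\ge\Hel/4$ and $a_2\ge m^2/(2v)$.
\end{lemma}

\begin{proof}
Swapping the $X$'s and swapping the $Y$'s send $P^2$ to the same law $\tilde P$. Let $\bar P=(P^2+\tilde P)/2$ and $\phi=dP^2/d\bar P-1\in[-1,1]$. Each swap preserves $\bar P$ and changes the sign of $\phi$ almost everywhere. Setting $\phi=0$ on a null set that is invariant under both swaps makes this true everywhere. Then $1+\phi\in\calE_2$, and
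\[
a_2\ge\frac12\int\big[(1+\phi)\log(1+\phi)+(1-\phi)\log(1-\phi)\big]\,d\bar P\ge\frac12\int\phi^2\,d\bar P.
\]
For bounded $f$, we have $\int f\phi\,d\bar P=\frac12(\E_{P^2}f-\E_{\tilde P}f)$. By Cauchy--Schwarz,
\[
a_2\ge\frac{(\E_{P^2}f-\E_{\tilde P}f)^2}{8\int f^2\,d\bar P}.
\]
The choice $f=f^\star$ gives $m^2/(2v)$. Next, let $u=d(P-Q)/d(P+Q)$ and $f=u(z_1)$. Since $Z_1\sim Q$ under $\tilde P$, the bound becomes $\frac14\int u^2\,d(P+Q)$. This is at least $\Hel/4$, because $(p-q)^2/(p+q)\ge(\sqrt p-\sqrt q)^2$.
\end{proof}

\subsubsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\calF_n=\sigma(Z_1,\dots,Z_n)$, and let $M^j_k$ be the product of $E_j$ over its first $k$ blocks.

\emph{Validity.} Fix a law in $H_0$. The blocks are independent and each follows an admissible path, so $(M^j_k)_k$ is a supermartingale. Hence
\[
S^j_n=\E\big[M^j_{\lfloor n/b_j\rfloor+1}\,\big|\,\calF_n\big]
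\]
is an $(\calF_n)$-supermartingale with $S^j_0\le1$. Also $S^j_n\ge\epsilon_jM^j_{\lfloor n/b_j\rfloor}$. Thus $\calK_n$ is dominated by the nonnegative supermartingale $\sum_jw_jS^j_n$. Claim 1 follows from optional stopping and (F1).

\emph{Attainment.} From now on we work under $H_1$. Lemmas~\ref{lem:avg} and~\ref{lem:swap} give $0<\Gamma\le\log4$. Put $d_j=\E\log E_j$. By Lemma~\ref{lem:dual}, $\sup_jd_j/b_j=\Gamma$. The strong law, applied to each term of~\eqref{eq:wealth}, gives
\begin{equation}\label{eq:lower}
\liminf_n\frac{\log\calK_n}n\ge\Gamma\qquad\text{a.s.}
\end{equation}
Fix $j$ with $d_j>0$, and let $T$ be the first $k$ with $M^j_k\ge1/(\alpha w_j\epsilon_j)$. Then $\tau_\alpha\le b_jT$. The increments of $\log M^j_k$ are at most $b_j\log4$. Wald's identity at $T\wedge k$, followed by $k\to\infty$, yields
\[
d_j\,\E T\le\log\frac1{\alpha w_j\epsilon_j}+b_j\log4.
\]
Letting $\alpha\downarrow0$ and optimizing over $j$ gives $\limsup\E\tau_\alpha/\log(1/\alpha)\le1/\Gamma$.

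\emph{Optimality.} Fix $b$ and take $R$ from Lemma~\ref{lem:dual}. Let $L_k$ be the product of $dP^b/dR$ over the first $k$ blocks, so that $k^{-1}\log L_k\to a_b$ a.s. By Lemma~\ref{lem:glue}, $c_b^{-k}R^k\in\calN_{kb}$. Therefore, with $k=\lceil n/b\rceil$,
\begin{equation}\label{eq:key}
\E[E/L_k]\le c_b^k\qquad\text{for all }E\in\calE_n.
\end{equation}
A finite admissible path extends to an infinite one, so $\calK'_n\in\calE_n$. By Markov's inequality and the Borel--Cantelli lemma, $\calK'_n\le n^2c_b^kL_k$ for all large $n$, almost surely. Hence
\begin{equation}\label{eq:upper}
\limsup_n\frac{\log\calK'_n}n\le\Gamma_b+\frac{\log c_b}b\qquad\text{a.s.}
\end{equation}
Since $\Gamma_b\le\Gamma$, letting $b\to\infty$ proves the first half of claim 3. Taking $\calK'=\calK$ in~\eqref{eq:upper} and using~\eqref{eq:lower} proves claim 4.

For the stopping time, apply~\eqref{eq:key} to $E=\one\{\tau'_\alpha\le n\}/\alpha$. This gives
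\[
\Prob(\tau'_\alpha\le n)\le\Prob\big(L_k>e^{k(a_b+1)}\big)+\alpha\big(c_be^{a_b+1}\big)^k.
\]
Given $\eta\in(0,1)$, choose $b$ so large that $(1-\eta)(a_b+1+\log c_b)/b<\Gamma$. With $n=\lfloor(1-\eta)\log(1/\alpha)/\Gamma\rfloor$, both terms vanish as $\alpha\downarrow0$. This proves the second half of claim 3. Claim 3 applies to our own test, which completes the proof of claim 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
For $b=2$, the measure $R^k$ above is a mixture of laws from $H_0^{\mathrm{pair}}$. For the processes in question,~\eqref{eq:key} and~\eqref{eq:upper} therefore hold with $c_b$ replaced by one. The arguments for validity and attainment apply unchanged to the terms with $b_j=2$, whose blocks use~\eqref{eq:drift} only at odd times.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rate}}\label{app:rate}

\subsubsection{Supporting Lemmas}

By~\eqref{eq:sandwich}, $\Gamma=\lim_na_n/n$. Together with~\eqref{eq:dual}, this shows that for a measure $R$ on $\calZ^b$,
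\begin{equation}\label{eq:product}
R^k\in\calN_{kb}\text{ for all }k\quad\Longrightarrow\quad\Gamma\le\KL(P^b\|R)/b.
\end{equation}
Write the Lebesgue decomposition as $P=pQ+P|_A$, where $Q(A)=0$ and $p=0$ on $A$. Let $\theta=P(A)$ and
\[
G_n=\big\{z\in\calZ^n:\ \one_A(x_s,y_t)=\one\{s=t\}\text{ for all }s,t\le n\big\}.
\]
Under $P^n$, the pair $(X_s,Y_t)$ has law $Q$ when $s\ne t$. Hence $P^n(G_n)=\theta^n$.

\begin{lemma}\label{lem:rect}
If $Q(S)>0$ and $q<1$, there is a product law $Q'$ with bounded density with respect to $Q$ such that $Q'(S)>q$.
\end{lemma}

\begin{proof}
By martingale convergence, $Q(S\mid[Z]_k)\to\one_S(Z)$ almost surely under $Q$. Let $Q'$ be $Q$ conditioned on a suitable cell. This is a product law because the cell is a rectangle.
\end{proof}

\begin{lemma}\label{lem:gadget}
Suppose that $I<\infty$, that $\|g\|_\infty<1$, and that $\int g(x,y)P_X(dx)=0$ for all $y$. For $b\ge5$, let
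\[
r_g=\frac1{b-4}\sum_{t=3}^{b-2}\ \prod_{s=t-1}^{t+1}\big(1+g(x_s,y_t)\big).
\]
Then $\Gamma\le I-b^{-1}\E_{P^b}\log r_g$.
\end{lemma}

\begin{proof}
Draw $t$ uniformly from $\{3,\dots,b-2\}$ and, independently, $y\sim P_Y$. Set $\nu_t=\delta_y$ and
\[
\mu_{t-1}=\mu_t=\mu_{t+1}=(1+g(\cdot,y))P_X.
\]
Set all other $\mu_s$ to $P_X$ and all other $\nu_s$ to $P_Y$. This path is admissible, and the resulting mixture is $r_gQ^b$. Each such path starts and ends at $(P_X,P_Y)$, so concatenations are admissible too. Now apply~\eqref{eq:product}, noting that $\KL(P^b\|r_gQ^b)=bI-\E_{P^b}\log r_g$.
\end{proof}

\subsubsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
The first inequality follows from the definition of $\gskit$, and the second from Lemma~\ref{lem:swap}.

We next show that $\Gamma<I$. Since $\Gamma$ is finite, we may assume that $I$ is finite. As $P\ne Q$, there are sets $U,V$ such that $g=(\one_U(x)-P_X(U))(\one_V(y)-P_Y(V))$ has $\E_Pg>0$. For $b=5$ and small $\delta>0$,
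\[
\E_{P^5}\log r_{\delta g}=\E_P\log(1+\delta g)+2\E_Q\log(1+\delta g)=\delta\,\E_Pg+O(\delta^2)>0.
\]
Lemma~\ref{lem:gadget} gives $\Gamma<I$.

It remains to show that $\Gamma>\Gamma_2$. By (F2), some $E^\star\in\calE_2$ has $\E\log E^\star=a_2$ and $\E[1/E^\star]\le1$. Averaging $E^\star(z,z')$ with $E^\star(z',z)$ preserves fairness and both properties, so we take $E^\star$ symmetric. Since also $E^\star\le4$, the function $\ell=\log E^\star$ lies in $L^2(P^2)$. Write
\[
\ell(z,z')=u(z)+u(z')+\psi(z,z'),\qquad u(z)=\E\ell(z,Z_1)-a_2/2.
\]
Then $\E u(Z_1)=\Gamma_2$, and $\psi$ has mean zero in each argument when the other is fixed.

\emph{Case 1: $\E\psi^2>0$.} Let $\Lambda_k=\sum_{i\le k}\ell(Z_{2i-1},Z_{2i})$ and $\Lambda'_k=\sum_{i\le k}\ell(Z_{2i},Z_{2i+1})$. The bet $(e^{\Lambda_k}+e^{\Lambda'_k})/2$ belongs to $\calE_{2k+1}$, so
\[
a_{2k+1}\ge\E\max(\Lambda_k,\Lambda'_k)-\log2=ka_2+\tfrac12\E|\Lambda_k-\Lambda'_k|-\log2.
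\]
Moreover,
\[
\Lambda_k-\Lambda'_k=u(Z_1)-u(Z_{2k+1})+\sum_{i\le k}\big[\psi(Z_{2i-1},Z_{2i})-\psi(Z_{2i},Z_{2i+1})\big].
\]
The summands are stationary, $1$-dependent, centered and uncorrelated, with variance $2\E\psi^2$. By (F4), $\E|\Lambda_k-\Lambda'_k|\to\infty$. Hence $a_{2k+1}>(2k+1)\Gamma_2$ for large $k$.

\emph{Case 2: $\psi=0$ a.s.} Now $E^\star(z,z')=e^{u(z)+u(z')}$ for $P^2$-almost all $(z,z')$. The bound $E^\star\le4$ forces $u\le\log2$ $P$-almost surely.

We claim that $u\le0$ almost everywhere under $pQ$. Otherwise, $S=\{p>0,\ u\ge\eta\}$ has $Q(S)>0$ for some $\eta>0$. Lemma~\ref{lem:rect} gives a product law $Q'$ with $Q'(S)>e^{-\eta}$. Since $Q'|_S\ll P$, we get $\int E^\star\,d(Q')^2\ge e^{2\eta}Q'(S)^2>1$, contradicting fairness. It follows that $0<\Gamma_2\le\theta\log2$. In particular, $\theta>0$.

To exceed $\theta\log2$, define
\[
E_0(z_1,z_2)=\Big[2^{\one_A(x_1,y_1)}\one_{A^c}(x_1,y_2)\Big]\cdot\Big[2^{\one_A(x_2,y_2)}\one_{A^c}(x_2,y_1)\Big].
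\]
Fix $y_1,y_2$. When evaluated at a common $x$, the two brackets sum to at most $2$. If $X_1$ and $X_2$ are i.i.d., the product of their means is thus at most one. The function $E_0$ is symmetric in the roles of $X$ and $Y$, so $E_0\in\calE_2$.

Let $G'$ be the event that the matrix $(\one_A(x_s,y_t))_{s,t\le4}$ is the permutation matrix of the transposition $(2\ 3)$. Each of the swaps $x_2\leftrightarrow x_3$ and $y_2\leftrightarrow y_3$ exchanges $G'$ and $G_4$. These events therefore have equal probability under every null law. The product $E_0(z_1,z_2)E_0(z_3,z_4)$ equals $4$ on $G'$ and $16$ on $G_4$. Hence
\[
E=E_0(z_1,z_2)E_0(z_3,z_4)+4(\one_{G_4}-\one_{G'})
\]
is nonnegative and fair. Under $P^4$, the off-diagonal entries of the matrix vanish almost surely. We conclude that
\[
a_4\ge\E\log E=4\theta\log2+\theta^4\log(5/4)>4\Gamma_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
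\emph{Claim 1.} The lower bound follows from Lemma~\ref{lem:swap}. For the upper bound, let $B=A\cup\{p>49\}$ and $s=P(B)$. Independently for each $t\le n$, let $(\xi_t,\zeta_t)=(P_X,P_Y)$ with probability $1-s$. Otherwise, let $(\xi_t,\zeta_t)=(\delta_x,\delta_y)$ with $(x,y)\sim P(\cdot\mid B)$.

If the second option occurs $N$ times, then $D\le2N$ in Lemma~\ref{lem:avg}. So $16^{-N}\bigotimes_t(\xi_t\times\zeta_t)\in\calN_n$. Averaging over the random choices shows that $R^n\in\calN_n$ for $R=(1-s)Q+\frac1{16}P|_B$. By~\eqref{eq:product},
\[
\Gamma\le\KL(P\|R)\le s\log16+\int_{B^c}p\log p\,dQ-(1-s)\log(1-s).
\]
We have $-(1-s)\log(1-s)\le s=Q(B)+\int_{B^c}(1-p)\,dQ$. Therefore
\[
\Gamma\le\theta\log16+\int_{\{p>49\}}(p\log16+1)\,dQ+\int_{\{p\le49\}}(p\log p-p+1)\,dQ.
\]
Since $\Hel=\theta+\int(\sqrt p-1)^2dQ$ and $\log16<4$, it suffices to bound each integrand by $4(u-1)^2$, where $u=\sqrt p$.

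For $u>7$, we have $u^2\log16+1\le2.8u^2\le4(u-1)^2$. For $u\le7$, let $F(u)=4(u-1)^2-2u^2\log u+u^2-1$. Then $F(1)=F'(1)=0$ and $F''(u)=4(1-\log u)$. Thus $F$ is convex and nonnegative on $[0,e]$. It is concave on $[e,7]$ with $F(7)=192-98\log7>0$, so it is nonnegative there as well.

\emph{Claim 2, singular case.} Lemma~\ref{lem:avg} gives $a_n\le(n-1)\log4$ for every $P$. If $\theta=1$, then $P^n(G_n)=1$, so it suffices to show that $4^{n-1}\one_{G_n}\in\calE_n$.

Fix an admissible path. Label the step from $t$ to $t+1$ by $X$ if $\mu_t=\mu_{t+1}$, and by $Y$ otherwise. Split the $n-1$ steps into maximal runs with equal labels. To an $X$-run covering the times $s,\dots,s'$, associate the event
\[
\big\{\one_A(X_t,Y_{t'})=\one\{t=t'\}\ \text{ for all }s\le t\le s',\ s\le t'<s'\big\}.
\]
Define the event of a $Y$-run by exchanging the roles of $X$ and $Y$. Each of these events contains $G_n$.

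Consider an $X$-run as above and let $d=s'-s+1\ge2$. The preceding run, if there is one, is a $Y$-run ending at $s$, and its event does not involve $X_s$. So none of the earlier events involves $X_s,\dots,X_{s'}$. Given all other variables, these $d$ variables are i.i.d., and the event of the run requires them to fall into $d$ specified disjoint sets. By the AM--GM inequality, its conditional probability is at most $d^{-d}\le4^{-(d-1)}$. The same holds for $Y$-runs. The numbers $d-1$ sum to $n-1$, so $R_\omega(G_n)\le4^{-(n-1)}$.

\emph{Claim 2, nonsingular case.} If $\theta<1$, then $S=\{p\ge\eta\}$ has $Q(S)>0$ for some $\eta>0$. By Lemma~\ref{lem:rect}, choose a product law $Q'$ with $q:=Q'(S)>1/2$. Let $P'=Q'(\cdot\mid S)$. Then $Q'\ge qP'$, and $P\ge sP'$ for some $s\in(0,1)$.

We apply Lemma~\ref{lem:avg} with laws chosen independently for each pair of times $(2i-1,2i)$. With probability $s^2$, use $Q'$ at both times. Otherwise, use point masses at a pair drawn from the normalization of $P^2-s^2(P')^2$. The steps starting at $2i-1$ and $2i$ contribute at most one to $D$ in the first case and at most two in the second. Averaging shows that $R^k\in\calN_{2k}$ for
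\[
R=\tfrac14s^2(Q')^2+\tfrac1{16}\big(P^2-s^2(P')^2\big)\ge\tfrac1{16}\big(P^2+s^2(4q^2-1)(P')^2\big).
\]
Since $4q^2>1$ and $P'\ll P$, we have $\KL(P^2\|R)<\log16$. By~\eqref{eq:product}, $\Gamma<\log4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We drop the index $k$. Limits are taken as $k\to\infty$ with $b$ fixed.

\emph{Truncation.} By~\eqref{eq:weak}, there are $\eta=\eta_k\to0$ with $\int_{\{|h|>\eta\}}h^2dQ=o(\chi^2)$. In particular, $\chi\to0$. The function $(1+h)\log(1+h)-h$ lies between $0$ and $h^2$, and it equals $h^2/2+O(|h|^3)$ near zero. Hence
\[
I=(\tfrac12+o(1))\chi^2.
\]
The \emph{centering} map $f\mapsto f-\int f\,dP_X-\int f\,dP_Y+\int f\,dQ$ is an orthogonal projection in $L^2(Q)$. It fixes $h$, because $P$ and $Q$ have the same marginals. Let $g$ be the centering of $h\one\{|h|\le\eta\}$. Then $g$ integrates to zero in each variable, $\|g\|_\infty\le4\eta$, and $\|g-h\|_{L^2(Q)}=o(\chi)$.

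\emph{A quadratic expansion.} Unmarked norms and inner products are now those of $L^2(Q^b)$. For a fixed $b\times b$ matrix $C$, put $S_C=\sum_{s,t}C_{st}\,g(x_s,y_t)$. Suppose that $\int W\,dQ^b=0$, $\|W\|_\infty\to0$ and $\|W-S_C\|=o(\chi)$. We claim that
\begin{equation}\label{eq:expand}
\E_{P^b}\log(1+W)=\big(\operatorname{tr}C-\tfrac12\|C\|_F^2+o(1)\big)\chi^2.
\end{equation}
The $b^2$ functions $g(x_s,y_t)$ are orthogonal, each with norm $(1+o(1))\chi$. Let $L=\prod_t(1+h(z_t))$. Then $\|L-1-\sum_th(z_t)\|^2=(1+\chi^2)^b-1-b\chi^2=O(\chi^4)$, so $\|L-1-S_{\mathrm{Id}}\|=o(\chi)$. It follows that
\begin{gather*}
\E_{P^b}W=\langle L-1,W\rangle=(\operatorname{tr}C+o(1))\chi^2,\qquad \|W\|^2=(\|C\|_F^2+o(1))\chi^2,\\
\big|\E_{P^b}W^2-\|W\|^2\big|\le\|L-1\|\,\|W\|_\infty\|W\|=o(\chi^2).
\end{gather*}
Since $\log(1+W)=W-(\frac12+o(1))W^2$ uniformly, this proves~\eqref{eq:expand}.

\emph{Lower bounds.} Let $b\ge2$ and $W=\lambda\sum_{t<b}\Delta_tg$. This has mean zero under every null law, so $1+W\in\calE_b$ once $\|W\|_\infty<1$. Its matrix has diagonal $\lambda(1,2,\dots,2,1)$ and entries $-\lambda$ next to the diagonal. Thus $\operatorname{tr}C=2\lambda(b-1)$ and $\|C\|_F^2=\lambda^2(6b-8)$. Taking $\lambda=(b-1)/(3b-4)$ in~\eqref{eq:expand} gives
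\[
a_b\ge\Big(\frac{(b-1)^2}{3b-4}+o(1)\Big)\chi^2.
\]
The case $b=2$ gives $\liminf\Gamma_2/\chi^2\ge1/4$. Since $b$ is arbitrary, we also get $\liminf\Gamma/\chi^2\ge1/3$.

\emph{Upper bound for $\Gamma$.} Apply Lemma~\ref{lem:gadget} to the function $(b-4)g/3$, and let $W=r_{(b-4)g/3}-1$. The part of $W$ that is linear in $g$ is $S_C$, where $C_{st}=1/3$ if $3\le t\le b-2$ and $|s-t|\le1$, and $C_{st}=0$ otherwise. The remainder has norm $O(\eta\chi)$. Here $\operatorname{tr}C=\|C\|_F^2=(b-4)/3$, so
\[
\Gamma\le\Big(\frac12-\frac{b-4}{6b}+o(1)\Big)\chi^2=\Big(\frac13+\frac2{3b}+o(1)\Big)\chi^2.
\]
Since $b$ is arbitrary, $\Gamma/\chi^2\to1/3$.

\emph{Upper bound for $\Gamma_2$.} Draw $y_1,y_2$ independently from $P_Y$. Set $\nu_t=\delta_{y_t}$ and $\mu_1=\mu_2=(1+\frac12g(\cdot,y_1)+\frac12g(\cdot,y_2))P_X$. The resulting mixture has density $1+W$ with respect to $Q^2$, and~\eqref{eq:expand} applies with all four entries of $C$ equal to $1/2$. By~\eqref{eq:dual},
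\[
a_2\le2I-(\tfrac12+o(1))\chi^2=(\tfrac12+o(1))\chi^2.
\]
Hence $\Gamma_2/\chi^2\to1/4$. Dividing both limits by $I/\chi^2\to1/2$ completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:kernel}}\label{app:kernel}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
The kernel bounds imply that any two feature vectors of $X$, or of $Y$, are within distance $\sqrt2$. The quantity $\Delta_ig$ is the inner product of $g$ with the tensor product of two such differences. So $|\Delta_ig|\le2\|g\|$ in the norm of the product RKHS, and $|F_t|\le1$. Under $H_0$, each term of $F_t$ has mean zero given the previous batches. This proves the martingale claim.

Let $F^\star_t$ be $F_t$ with $g^\star$ in place of $\hat g_t$. Under $H_1$, the strong law in Hilbert spaces gives $\|\hat g_t-g^\star\|\to0$ a.s., and hence $F_t-F^\star_t\to0$. On $[0,1/2]\times[-1,1]$, the function $\log(1+\lambda F)$ is $2$-Lipschitz in each argument. Fix $\lambda\in[0,1/2]$, and restrict the integral to a subinterval of $[0,1/2]$ of length $1/(2t)$ that contains $\lambda$. This gives $\log\calK^{(b)}_t\ge\sum_{s\le t}\log(1+\lambda F_s)-1-\log(2t)$. By the strong law,
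\begin{equation}\label{eq:kernel}
\liminf_t\frac{\log\calK^{(b)}_t}{bt}\ge\frac1b\,\E\log(1+\lambda F_1^\star)\qquad\text{a.s.}
\end{equation}

The witness $g^\star$ does not depend on $\epsilon$, and $\E F^\star_1=m$ is proportional to $\epsilon$. Let $\bar g$ be the centering of $g^\star$, so that $\Delta_i\bar g=\Delta_ig^\star$. Let $\sigma^2=\E_Q\bar g^2$. This is positive because $\E_{P_1}\bar g=\E_{P_1}g^\star-\E_Qg^\star>0$ and $P_1\ll Q$. As $\epsilon\downarrow0$, $P$ tends to $Q$ in total variation. The orthogonality used in the previous proof then gives
\[
v\to\sigma^2,\qquad \E(F_1^\star)^2\to\frac{6b-8}{4(b-1)^2}\,\sigma^2.
\]
Take $\lambda=m/\E(F_1^\star)^2$, which tends to zero. The right side of~\eqref{eq:kernel} equals $(1+o(1))\,m^2/\big(2b\,\E(F_1^\star)^2\big)$, which is the claimed bound.
\end{proof}

\end{document}
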